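# How Fast Auxiliary Tasks Remove Unhealthy Collapse in JEPA

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu et al. showed that a Joint-Embedding Predictive Architecture (JEPA) with an auxiliary head, trained to zero loss, separates two observations whenever the data contain an action sequence that distinguishes them. If observations do not repeat, a constant fraction of non-equivalent pairs never receives such a witness. We determine what training still guarantees, with no assumption on model capacity. Given $M$ random-action transitions in episodes of length $H$, let $L=\min\{H,\ln M\}$. We prove that any $K$ latent codes together misplace at most an $O(\ln(KL)/L)$ fraction of the data. In every strongly connected environment whose auxiliary value does not already identify the state, we construct zero-loss models that attain this rate. Accuracy $\epsilon$ therefore takes $(K/\epsilon)^{\Theta(1/\epsilon)}$ samples. We also classify auxiliary tasks: on one long trajectory, the worst-case fraction of wrongly merged pairs is either $1/\ln M$ or $1/\ln^2M$, up to powers of $\ln\ln M$. Both rates occur in the counting environment, for auxiliaries that define the same bisimulation.

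## 1 Introduction

JEPA learns an encoder together with latent dynamics, and an auxiliary regression head can keep the encoder from collapsing. Yu et al. [1] made this precise: at zero loss, non-bisimilar observations receive different codes. Their finite-data theorem covers the pairs from which a common distinguishing action sequence was recorded. In visual data, however, a frame typically occurs once, with a single continuation. Two frames with equal auxiliary values and different next actions are then never covered. How far can the guarantee be extended?

Existing finite-sample bounds depend on the complexity of the encoder class [2–4], so they do not constrain an encoder that can memorize its data. We show that the two losses constrain even such an encoder. A code shared by non-equivalent states must avoid the action sequences that would expose it, so it predicts the random actions that follow. Deterministic latent dynamics limit how often a frequently used code can do this. Our main result, the *Impurity Law* (Thm. 1), gives the resulting rate with matching upper and lower bounds in dataset size, episode length, training error and number of codes inspected.

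We then compare auxiliary tasks. In [1], an auxiliary matters through the bisimulation it defines. On trajectory data a second property matters: whether *every* long action sequence distinguishes the states (Thm. 2). For the counting environment of [1] we find the exact orders, including the effect of its repeated dark image (Thm. 3).

## 2 Theoretical Characterization of Collapse on Trajectory Data

Sec. 2.1 describes the data and the models, Sec. 2.2 states the general bounds, and Sec. 2.3 applies them to counting.

### 2.1 Setup

**Environment.** Let $S$ be the finite set of bisimulation classes and $A$ a set of $q\ge2$ actions. Action $a$ takes class $s$ to class $sa$, and we extend this notation to words. The auxiliary function $p$ is defined on $S$. Distinct classes are non-bisimilar: for $s\ne s'$, some word $w$ has $p(sw)\ne p(s'w)$.

We assume that every class is reachable from every other. We also assume that $p$ is not injective on $S$, since otherwise the auxiliary loss alone separates the classes. All constants depend only on this environment.

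**Data.** There are $M/H$ episodes, each with $H$ transitions and $H+1$ frames. Each action is uniform and independent of everything before it. Initial classes and the rendering of classes into frames are arbitrary. We number the transitions $t=1,\dots,M$ and call them *samples*. Sample $t$ has frame $o_t$, class $s_t$, action $a_t$ and next frame $o'_t$.

The data are *fresh* if no frame occurs twice. This holds, for example, in a deterministic MDP whose frames carry a timestamp.

**Models.** A model consists of arbitrary maps $E$ (encoder), $T$ (latent transition) and $P$ (auxiliary head), with any infinite latent space. The *code* of sample $t$ is $z_t=E(o_t)$. A model is *$\eta$-trained* if all but at most $\eta M$ samples satisfy

$$T(z_t,a_t)=E(o'_t)\quad\text{and}\quad P(z_t)=p(s_t).\tag{1}$$

For $\eta=0$ this is the well-trained condition of [1]. Put

$$L=\min\{H,\ 1/\eta,\ \ln M\}.$$

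Throughout, $L$ exceeds a sufficiently large constant.

### 2.2 Theory

On fresh data, no pair-by-pair guarantee can cover almost all non-bisimilar pairs. Take two samples with different classes, equal auxiliary values and different actions. Give them one code, and give every other frame its own. Then (1) can be satisfied exactly. A constant fraction of all pairs is of this kind, so we ask how many merges can happen *simultaneously*.

**Definition 1 (Impurity and collapse rate).** The *impurity* of a code is the number of its samples outside its most frequent class. Let $U_K$ be the sum of the $K$ largest impurities, divided by $M$. The *collapse rate* is

$$\kappa=M^{-2}\,\#\{(t,t'):z_t=z_{t'},\ s_t\ne s_{t'}\}.$$

Let $U_K^\star$ and $\kappa^\star$ be their maxima over all $\eta$-trained models on the given data.

**Theorem 1 (Impurity Law).** *There are constants $c,C>0$ such that for every $K\ge1$, with probability at least $1-1/M$,*

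$$U_K^\star\le C\min\Big\{1,\frac{\ln(KL)}{L}\Big\},$$

*and, if the data are fresh,*

$$U_K^\star\ge c\min\Big\{1,\frac{\ln(KL)}{L}\Big\}.$$

Proof in Appx. B.1–B.3. The number of codes that the model uses is unrestricted, and $K$ counts only those inspected. On fresh data the theorem has three consequences.

- With one episode and zero loss, guaranteeing $U_K\le\epsilon$ for small $\epsilon$ takes $M=(K/\epsilon)^{\Theta(1/\epsilon)}$ samples.
- With episodes of length $H$, a single code can misplace an $\Omega(\ln H/H)$ fraction of the data, however many episodes are collected.
- Taking $K=M$, there is a zero-loss model for which every decoder from codes to classes errs on a constant fraction of the training set.

The collapse rate nevertheless tends to zero, at a speed that depends on the auxiliary task.

**Definition 2 (Diagnosable auxiliary).** A word $w$ is *silent* for classes $s\ne s'$ if $p(sv)=p(s'v)$ for every prefix $v$ of $w$, including the empty prefix. We call $p$ *diagnosable* if silent words have bounded length.

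**Theorem 2 (Two kinds of auxiliary task).** *Let the data be one fresh episode, and let $\eta=0$. With probability at least $1-1/M$:*

*(a) if $p$ is diagnosable, then $\kappa^\star=\Theta\big((\ln\ln M/\ln M)^2\big)$;*

*(b) otherwise, $\Omega(1/\ln M)\le\kappa^\star\le O(\ln\ln M/\ln M)$.*

*The upper bounds do not require freshness.*

Proof in Appx. B.4.

### 2.3 How Auxiliary Tasks Affect the Rate

The counting environment [1, Appx. C] has classes $0,\dots,8$. The actions inc and dec change the count by one, clipped at the ends. The reward is $1$ at count $4$ and $0$ elsewhere. We compare it with the three-valued auxiliary

$$(p_3(0),\dots,p_3(8))=(0,1,1,2,2,0,2,1,0).$$

Both have the nine counts as their bisimulation classes, so the main theorem of [1] gives them the same guarantee. In this environment count $0$ is always rendered as the same dark image, and we also treat that exception to freshness.

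**Theorem 3 (Rates for counting).** *Consider one episode starting at count $0$, with $\eta=0$.*

*(a) With the reward and fresh data, $\kappa^\star=\Theta(\ln\ln M/\ln M)$ with probability at least $1-1/M$.*

*(b) With $p_3$ and fresh data, $\kappa^\star=\Theta\big((\ln\ln M/\ln M)^2\big)$ with probability at least $1-1/M$.*

*(c) With the reward, suppose all frames of count $0$ coincide and no other frame repeats. Then, uniformly in $K\ge1$,*

$$\mathbb E\kappa^\star=\Theta(M^{-\gamma}),\qquad \mathbb EU_K^\star=\Theta(M^{-\gamma}),\qquad \gamma=-\log_2\cos\frac{\pi}{17}\approx0.0248.$$

Proof in Appx. C. The reward thus has the slowest rate that Thm. 2 allows, and $p_3$ has the fastest. One repeated image makes the decay polynomial, although halving $M^{-\gamma}$ still takes about $10^{12}$ times more data.

## 3 Conclusion

**A compression view.** While (1) holds, each code is determined by the previous code and action. To return to a common code in the wrong state, a model needs advance knowledge that the coming actions will not expose it. It can use such knowledge at an episode start, at a training error, or after about $\ln M$ actions have identified its position in the dataset. These opportunities arise about once per $L$ steps. Choosing a time and a code supplies about $\ln(KL)$ nats at each one.

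**Improving JEPA encoders.** Episode length, training accuracy and log dataset size enter only through their minimum, so only the smallest of them affects the worst-case rate. Among auxiliaries with the same bisimulation, diagnosable ones give a quadratically better collapse rate on long trajectories, up to $\ln\ln M$ factors.

**Scope.** Like the finite-data theorem of [1], our results concern exact code collisions on the training set, over all models that fit it. We do not claim that gradient descent finds the worst model. Our constants can be large, and Thm. 2(b) leaves a factor $\ln\ln M$ open in general. Thm. 3 idealizes the experiment of [1], which has finitely many renderings, repeats actions and ends episodes after success.

# Appendix

## A Related Work

Bisimulation [5] was connected to reward and latent transition losses by DeepMDP [6]. The closest result to ours is the finite-data theorem of Yu et al. [1, Appx. B.1], whose model and training condition we adopt. That theorem certifies individual pairs and gives no rate.

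Later JEPA theory includes population-level identifiability in Gaussian settings [7, 8] and population-level counterexamples [9]. Cui et al. [2] bound planning regret for a spectral objective through Rademacher complexities. PPE [3] and STEEL [4] learn deterministic latent dynamics with polynomially many samples, using designed exploration and a function class of bounded size. To our knowledge, Thm. 1 is the first rate for the objective of [1] that needs neither a capacity bound nor repeated observations, and the first matching lower bound.

A well-trained model is an automaton consistent with the data. The certificate of [1] corresponds to apartness in automata learning [10], and our constructions use the prefix trees and state merging familiar from [11]. Freund et al. [12] give algorithms that learn typical automata from random walks, whereas we bound every consistent automaton. Def. 2 adapts the definitely diagnosable machines of Kohavi and Lavallee [13].

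Our upper bound is an Occam argument [14], phrased as gambling in the manner of [15]. Cutting a sequence into pieces of logarithmic length is an idea from finite-state compression and prediction [16, 17], where it also produces $\ln\ln M/\ln M$ terms. Those results bound a machine's total number of states. Here that number is unrestricted.

## B Proof

Extend $T$ to words by iteration. A word is *read from $s$* when it occurs as consecutive actions of one episode, starting in class $s$. Each high-probability statement uses a bounded number of events that fail with probability at most $M^{-2}$. The total failure probability is therefore at most $1/M$.

### B.1 Upper bound

Fix $h\ge1$ such that any two classes are distinguished by a word of length at most $h$. If $p$ is diagnosable, also take $h$ larger than the length of every silent word. Call sample $t$ *faithful* if

$$P(T(z_t,w))=p(s_tw)\qquad\text{for all }|w|\le h.$$

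Faithful samples with the same code have the same class. The impurity of a code is thus at most its number of unfaithful samples, and the next lemma gives the upper bound of Thm. 1.

**Lemma 1.** *With probability at least $1-e^{-\sqrt M}$, for every $\eta$-trained model and every set $Z$ of at most $K$ codes, the number of unfaithful samples with code in $Z$ is $O(M\ln(KL)/L)$.*

*Proof.* If $K>M^{1/4}$, then $\ln(KL)/L\ge1/4$ and the claim is trivial. Otherwise set

$$\ell=\lfloor\tfrac14\log_qM\rfloor,\qquad B=\lceil M/H+\eta M+M/\ell+1\rceil.$$

Then $B=\Theta(M/L)$ and $B\le M$.

**Step 1: a small family of betting strategies.** A strategy consists of:

- at most $B$ disjoint intervals of $\{1,\dots,M\}$, each with at most $\ell$ elements and a label in $[K]$;
- a table $W:[K]\times A^{<\ell}\times S\to A^h\cup\{\text{pass}\}$;
- a residue $\nu$ modulo $h$.

In an interval $[i,j]$ with label $k$, at each time $t\in[i,j-h]$ with $t\equiv\nu$, the strategy looks up $W(k,a_i\cdots a_{t-1},s_t)$. If the entry is a word, it bets that $a_t\cdots a_{t+h-1}$ differs from that word.

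The intervals are determined by their sets of left and right endpoints. Since $Kq^\ell\le\sqrt M$, the number $\mathcal N$ of strategies satisfies

$$\ln\mathcal N\le2B\ln\frac{eM}{B}+B\ln K+Kq^\ell|S|\ln(q^h+1)+\ln h=O\Big(\frac{M\ln(KL)}L\Big).$$

For a fixed strategy, each bet depends only on the past and is placed after all earlier bets are settled. It loses with conditional probability $q^{-h}$. The probability of placing at least $\beta$ bets and winning the first $\beta$ is thus at most $\exp(-q^{-h}\beta)$.

Take $\beta=\lceil q^h(\ln\mathcal N+\sqrt M)\rceil$. By a union bound, with probability at least $1-e^{-\sqrt M}$, every strategy that never loses places fewer than $\beta$ bets. Assume this event.

**Step 2: a model yields strategies that never lose.** Fix a model and write $Z=\{\zeta_1,\dots,\zeta_K\}$, allowing repetitions. Delete the samples that violate (1), and cut the remaining samples at episode boundaries and at multiples of $\ell$. This leaves at most $B$ intervals.

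Discard the intervals with no code in $Z$. Shorten each of the others to start at its first sample with code in $Z$, and label it by that code.

If some $w$ with $|w|\le h$ has $P(T(\zeta_k,uw))\ne p(sw)$, let $W(k,u,s)$ be an extension of one such $w$ to length $h$. Otherwise let the entry be "pass".

In an interval $[i,j]$ with label $k$, (1) gives $z_t=T(\zeta_k,a_i\cdots a_{t-1})$. So the table returns a word exactly at the unfaithful samples. If a bet at time $t$ lost, the next actions would begin with the chosen $w$. Since $t+h\le j$, this would give

$$P(T(z_t,w))=P(z_{t+|w|})=p(s_tw),$$

contradicting the choice of $w$.

None of the $h$ strategies obtained by varying $\nu$ ever loses. Adding the deleted samples and the last $h$ samples of each interval, the required count is at most $h\beta+\eta M+hB$. ∎

### B.2 Assembling models from short runs

A *gadget* is a finite set of codes with auxiliary outputs and a partial deterministic transition map. A transition leads to a gadget code or to an *exit code* $\langle r\rangle$, where $r\in S$.

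A *run* assigns gadget codes to consecutive samples $i,\dots,j-1$ and the exit code $\langle s_j\rangle$ to sample $j$, so that (1) holds for $i\le t<j$. A run may start at any gadget code, but its exit must name the true class.

**Lemma 2 (Gluing).** *Let the data be fresh and $b=\lceil L\rceil$. There are $m=\Omega(M/L)$ fixed disjoint windows, each consisting of $b$ consecutive samples of one episode, such that the following holds with probability at least $1-M^{-2}$. For any gadget and any choice of at most one run per window, some $\eta$-trained model agrees with all the runs and uses gadget codes nowhere else.*

*Proof.* By freshness, any assignment of codes to frames defines an encoder. A code used by only one frame causes no conflict, because $T$ and $P$ can be defined there from that frame's data. Frames not mentioned below receive such private codes.

**Case A: $L=1/\eta$.** Place $\lfloor H/b\rfloor\ge1$ windows in each episode. Then $M/(2b)\le m\le M/b\le\eta M$. Only the exit samples can violate (1), and there is at most one per window.

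**Case B: $L=\min\{H,\ln M\}$.** Let $d=\lceil4\log_qM\rceil$. In each episode take $\lfloor H/(b+d)\rfloor$ disjoint slots of $b+d$ samples, and place a window at the start of each. If $H<b+d$, place one window at the start of the episode. Then

$$m\ge\frac{M}{2\min\{H,b+d\}}=\Omega(M/L).$$

Two length-$d$ action words at different positions agree with probability $q^{-d}$, even if they overlap. With probability at least $1-M^{-2}$, all such words in the data are therefore distinct.

After an exit at sample $j$, give the $k$-th following frame the code $\langle s_j,a_j\cdots a_{j+k-1}\rangle$. Do this for $1\le k\le d$, or until the episode ends. These frames precede the next window. Identify $\langle r\rangle$ with $\langle r,\varnothing\rangle$, and define

$$P(\langle r,u\rangle)=p(ru),\qquad T(\langle r,u\rangle,a)=\langle r,ua\rangle\quad\text{for }|u|<d.$$

Every code with $|u|=d$ is used by only one frame, so it may lead to any next code. Thus (1) holds at every sample. ∎

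A *search for $y$ from $s$* waits until the class is $s$ and then starts an attempt. The attempt succeeds if the next actions spell $y$. It fails at the first deviation, and the search then resumes waiting.

**Lemma 3 (Search).** *On an unending trajectory, the number of attempts up to the first success is geometric with parameter $q^{-|y|}$. From any initial class, the expected duration is at most $C_0q^{|y|}$, for a constant $C_0$.*

*Proof.* Each attempt succeeds with conditional probability $q^{-|y|}$. Its expected length is at most $\sum_{i\ge0}q^{-i}\le2$. The expected wait before it is at most the largest expected hitting time of the random walk on $S$. Let $C_0$ be that hitting time plus $2$, and sum over attempts. ∎

Let $R$ be the largest integer with $100C_0q^{R+1}\le b$. Then $q^R=\Theta(L)$ and $R=\Theta(\ln L)$. We use two facts.

**(F1)** A search for a word of length at most $R+1$, begun at the start of a window, ends within $b/10$ steps with conditional probability at least $0.9$. This is Markov's inequality.

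**(F2)** Take $n=\Omega(M/L)$ fixed disjoint time intervals. Suppose each has an event, decided by its end, whose probability given the preceding history is at least a constant $\rho>0$. Then at least $\rho n/2$ of the events occur, except with probability $e^{-\rho^2n/8}\le M^{-2}$. This is Azuma's inequality.

### B.3 Lower bound

Choose classes $s\ne s'$ with $p(s)=p(s')$, and actions $a\ne a'$. By strong connectivity, there is a word $x$ beginning with $a$ such that $|x|\ge2$ and $sx=s'$. There is also a word $x'$ beginning with $a'$ such that $s'x'=s$.

**Case A: $K<L$.** Take a directed cycle spelling $xx'$, with one code per position. The position reached by a prefix $v$ outputs $p(sv)$. Merge positions $0$ and $|x|$ into one code, the *hub*. This is a valid gadget, because the two positions have equal outputs and different outgoing actions.

Choose an action $\tilde a$ different from the second letter of $x$. Add an exit from position $1$ to $\langle sa\tilde a\rangle$ on $\tilde a$. Let

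$$k=\lfloor(R-2)/|xx'|\rfloor,\qquad y=(xx')^ka\tilde a.$$

An occurrence of $y$ read from $s$ gives a run starting at the hub. This run visits the hub at least $k$ times in each of the classes $s$ and $s'$. By (F1) and (F2), $\Omega(m)$ windows contain such an occurrence. Lemma 2 gives a model in which

$$\text{the hub has }\Omega(M\ln L/L)\text{ samples in each of two classes.}\tag{2}$$

Hence $U_K\ge U_1=\Omega(\ln L/L)$. This suffices because $\ln(KL)\le2\ln L$.

**Case B: $K\ge L$.** Let $k=\min\{b-1,\lfloor\log_qK\rfloor\}$. We use codes that store upcoming actions. For $r\in S$ and $1\le|u|\le k$, the code $[r,u]$ outputs $p(r)$. Its only transition is on the first letter of its word:

$$T([r,\alpha v],\alpha)=[r\alpha,v],\qquad\text{where }[r,\varnothing]:=\langle r\rangle.$$

For each $w$ with $|xx'w|\le k$, merge $[s,xx'w]$ with $[s',x'w]$. These pairs are disjoint, and there are at most $q^k\le K$ of them. Each pair has equal outputs and different outgoing actions, so the result is a gadget.

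In each window, start a run at the first sample $i$, with code $[s_i,a_i\cdots a_{i+k-1}]$. Every visit to $[s,xx'w]$ is followed $|x|$ steps later by a visit to $[s',x'w]$. The impurity of the merged code therefore equals the number of visits to $[s,xx'w]$. Summing over $w$, we find that $MU_K$ is at least the number of times $xx'$ is read from $s$ inside the runs.

Split each run into $\lfloor k/D\rfloor$ stretches of $D=|S|+|xx'|$ steps. Here $k\ge D$, since $L$ is large. Given the past, a stretch begins with a shortest path to $s$ followed by $xx'$ with probability at least $q^{-D}$. By (F2) and Lemma 2, some $\eta$-trained model has

$$U_K=\Omega(mk/M)=\Omega(\min\{1,\ln K/L\}).$$

Since $\ln(KL)\le2\ln K$, this completes the proof of Thm. 1. ∎

### B.4 Collapse rate

We now prove Thm. 2, where $L=\ln M$. Call a pair counted by $\kappa$ *bad*.

**Upper bound in (b).** A code with $n$ samples and impurity $i$ contributes at most $\min\{2ni,n^2\}$ bad pairs. At most $L$ codes have $n\ge M/L$. Hence

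$$\kappa\le2U_{\lceil L\rceil}+1/L=O(\ln L/L).$$

**Part (a).** The lower bound follows from (2).

For the upper bound, let $(t,t')$ be a bad pair with $t,t'\le M-h$. Let $z$ be its common code and $w=a_{t'}\cdots a_{t'+h-1}$. By (1), $P(T(z,v))=p(s_{t'}v)$ for every prefix $v$ of $w$. Since $w$ is too long to be silent, some such $v$ has $p(s_{t'}v)\ne p(s_tv)$. So $t$ is unfaithful, and by symmetry so is $t'$.

Apply Lemma 1 to the at most $L^2$ codes that have at least $M/L^2$ samples. These codes contribute $O((M\ln L/L)^2)$ such pairs. The other codes contribute at most $M^2/L^2$ pairs, and the last $h$ samples belong to at most $2hM$ pairs. This proves (a).

**Lower bound in (b).** Choose $s\ne s'$ with a silent word $y$ of length $R$, and fix any action $a$. We turn the search for $y$ from $s$ into a gadget. Its codes are:

- "waiting in $r$", for $r\ne s$, with *nominal class* $r$;
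- "matched $j$", for $0\le j\le R$, with nominal class $sy_1\cdots y_j$.

Each code outputs the value of $p$ at its nominal class. The hub is "matched $0$", which also serves as "waiting in $s$".

For $j<R$, action $y_{j+1}$ takes "matched $j$" to "matched $j+1$". From "matched $R$", action $a$ exits to $\langle s'ya\rangle$, and each $\alpha\ne a$ exits to $\langle sy\alpha\rangle$. In all remaining cases, action $\alpha$ takes a code of nominal class $r$ to "waiting in $r\alpha$".

*Odd-numbered windows.* Start at the waiting code of the true class. Nominal and true classes then agree throughout the search. By Lemma 3 and (F1), with probability at least $0.8$ the search ends within $b/10$ steps and makes at least $q^R/10$ attempts. The next action differs from $a$ with probability at least $1/2$.

When both events occur, we obtain a run with at least $q^R/10$ hub visits in class $s$. Otherwise we place no run in the window. By (F2), the hub receives $\Omega(mq^R)=\Omega(M)$ samples of class $s$.

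*Even-numbered windows.* By (F1) and (F2), $\Omega(m)$ of these windows contain $ya$ read from $s'$. In each, start at the hub at the beginning of this occurrence. The outputs are correct because $y$ is silent, and the exit names the true class. The hub thus receives $\Omega(M/L)$ samples of class $s'$.

Lemma 2 now gives a well-trained model with $\kappa=\Omega(1/L)$. ∎

## C Predictions for the Counting Environment

**Proof of Thm. 3(a).** The nine counts are pairwise non-bisimilar under the reward [1, Appx. C]. The upper bound was proved in Appx. B.4.

For the lower bound, use the gadget of Appx. B.4 with $s=0$, $s'=1$ and $y=\mathrm{dec}^R$. Since $sy=s'y=0$, every action $\alpha$ from "matched $R$" exits to $\langle 0\alpha\rangle$. As before, the odd windows give the hub $\Omega(M)$ samples of count $0$.

In an even window, search for $(\mathrm{inc}\,\mathrm{dec})^k\,\mathrm{dec}$ from count $1$, where $k=\lfloor R/2\rfloor$. Start at the hub at the beginning of this occurrence. Along it,

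$$\text{true counts: }1,2,1,\dots,2,1,0,\qquad\text{nominal counts: }0,1,0,\dots,1,0,0.$$

All these counts have reward $0$, and the hub is visited $k+1$ times at true count $1$. Afterwards the nominal and true counts agree, so following the gadget until it exits gives a run.

By Lemma 3, the expected time from the start of the window to this exit is at most $C_0q^{R+1}+C_0q^R+3\le3b/100$. The extra $3$ covers the attempt already in progress and the exit step. The run therefore fits in the window with probability at least $0.9$.

By (F2), the hub receives $\Omega(M\ln L/L)$ samples of count $1$. Lemma 2 gives $\kappa^\star=\Omega(\ln L/L)$. ∎

**Proof of Thm. 3(b).** For counts $0,\dots,8$, the pairs of $p_3$ values before and after an action are:

- under inc: $01,11,12,22,20,02,21,10,00$;
- under dec: $00,10,11,21,22,02,20,12,01$.

Neither list has a repetition, so every action distinguishes every two counts. Hence the counts are pairwise non-bisimilar and $p_3$ is diagnosable. Thm. 2(a) applies. ∎

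**Proof of Thm. 3(c).** Let $Q$ be the transition matrix of the random walk restricted to counts $1,\dots,8$. The function $v(k)=\sin(k\pi/17)$ is positive on these counts, with $v(0)=0$ and $v(9)=v(8)$. Hence

$$Qv=\lambda v,\qquad\lambda=\cos(\pi/17)=2^{-\gamma}.$$

The matrix $Q$ is irreducible and has a loop at $8$. By the Perron–Frobenius theorem, every entry of $Q^j$ is $\Theta(\lambda^j)$ for large $j$.

Let $u_t$ be the word of actions since the last dark frame at or before sample $t$. Then $\Pr(|u_t|=j)=O(\lambda^j)$.

**1) Upper bound.** In any well-trained model, $z_t=T(z_\bullet,u_t)$, where $z_\bullet$ is the code of the dark image. Suppose that $u_tw$ is read from count $0$ somewhere in the data, ending at a sample $t'$. Then

$$P(T(z_t,w))=P(T(z_\bullet,u_tw))=P(z_{t'})=p(s_tw).$$

If this happens for every $|w|\le h$, then $t$ is faithful in every well-trained model.

Condition on the history up to frame $o_t$, and search for each of these words from time $t$ onward. Put $N=M-t+1$. By Lemma 3 and Markov's inequality, some search fails to finish by sample $M$ with probability $O(2^{|u_t|}/N)$. Since $1/2<\lambda<1$, the probability that $t$ is unfaithful in some well-trained model is

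$$O\Big(\sum_{j\ge0}\lambda^j\min\{1,2^j/N\}\Big)=O(N^{-\gamma}).$$

Summing over $t$ gives $\mathbb EU_M^\star=O(M^{-\gamma})$. Both upper bounds follow, because $U_K\le U_M$ and $\kappa\le2U_M$.

**2) Lower bound.** Extend the walk forever and split it into excursions between successive visits to $0$. These are independent and identically distributed. Their lengths have finite variance, and mean $9$ because the stationary distribution is uniform.

Let $n=\lfloor M/20\rfloor$, and let $G$ be the event that the first $n$ excursions end by sample $M$. Chebyshev's inequality gives $\Pr(G)=1-O(1/M)$.

Let $\ell=\lceil\log_2(2M)\rceil$. Call one of the first $n$ excursions *isolated* if it has length $\ell+1$ and no other of the first $M$ excursions begins with the same $\ell$ actions. The probability of this is at least

$$\tfrac14Q^{\ell-1}(1,1)\,(1-M2^{-\ell})=\Omega(M^{-\gamma}).$$

The number $X\le n$ of isolated excursions therefore satisfies $\mathbb E[X\mathbf 1_G]=\Omega(M^{1-\gamma})$.

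Encode each frame by its action word $u$ since the last dark frame. Set $P(u)=p(0u)$, and let $T(u,a)$ be $ua$ if $0ua\ne0$ and $\varnothing$ otherwise. This model is well-trained.

On $G$, consider the frame reached after $\ell$ steps of an isolated excursion. It has count $1$, its next action is dec, and no other frame has its code. Change its code to $\varnothing$ and redirect the transition leading to it. Only one sample uses that transition. Counts $0$ and $1$ have the same reward, and $T(\varnothing,\mathrm{dec})=\varnothing$. So the model stays well-trained after this change is made for every isolated excursion.

The code $\varnothing$ now has at least $n$ samples of count $0$ and exactly $X\le n$ samples of count $1$. On $G$ we obtain $U_K^\star\ge X/M$ and $\kappa^\star\ge nX/M^2$. Taking expectations completes the proof. ∎
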